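# Exact Pólya-Gamma Sampling for Likelihoods with Bounded Analytic Influence: Conjugacy and Fast Mixing in Robust Count Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Poisson mixtures with rescaled beta (RSB) errors yield posterior distributions that ignore very large counts. However, we show that the usual Gibbs sampler for these models slows down without bound as a count grows. This study resolves the conflict by deriving conjugacy from robustness. Every likelihood whose score extends to a bounded analytic function on a strip has an explicit and exact Pólya-gamma augmentation. No other likelihood has a normal augmentation with uniformly sub-exponential precision and score. The Poisson likelihood has no normal augmentation, but any positive amount of RSB contamination gives it one. When the main error component is gamma and the mixing proportion is fixed, the mixing time of the new sampler is bounded over all possible counts, for each design and normal prior. Suppose further that the design is well spread, the signal is bounded in mean square, the prior is weak, and the counts follow the model except for a small constant fraction chosen by an adversary. Then, with high probability, the sampler mixes in $O(\log^2 n)$ sweeps from a start computed by convex optimization, even when the number of coefficients is a small constant multiple of $n$.

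## 1 Introduction

A robust Bayesian model is useful only if its posterior can be computed when outliers are present. For counts, Hamura, Irie and Sugasawa (2021), hereafter HIS, multiply the Poisson rate by an error with a super heavy-tailed RSB component. They prove that diverging counts drop out of the posterior, and Pia and Vanhatalo (2026) study the same question for outlying covariates. The computational side is less settled. The normal update of the coefficients in HIS relies on a negative binomial approximation, the posterior need not be log-concave, and no mixing bound is given.

Normal updates are usually obtained by data augmentation. The Pólya-gamma scheme of Polson, Scott and Windle (2013) covers logistic and negative binomial likelihoods. Galy-Fajou, Wenzel and Opper (2020) extend it to exponential tilts of symmetric normal scale mixtures. For Poisson likelihoods, the available schemes are approximations, possibly followed by a correction step (Frühwirth-Schnatter and Wagner, 2006; D'Angelo and Canale, 2023). Even an exact augmentation can mix badly (Papaspiliopoulos and Roberts, 2008; Johndrow et al., 2019).

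Quantitative mixing bounds are known for the probit, logit and lasso samplers (Lee and Zhang, 2024; Ascolani and Zanella, 2025), whose targets are log-concave, possibly after a change of variables. For heavy-tailed linear mixed models, de la Cruz and Humeniy (2026) prove geometric ergodicity. Belloni and Chernozhukov (2009) and Nickl and Wang (2024) obtain polynomial-time sampling of non-log-concave posteriors by localization. Bhatia et al. (2019) allow adversarial contamination, but their target is an approximation to the log-concave posterior of the clean data.

This study makes two main contributions. First, we show that Pólya-gamma augmentation is not specific to logistic-type likelihoods. It applies to every likelihood with bounded analytic influence, and this condition is necessary for any well-behaved normal augmentation (Theorem 1). For the model in the robustness theorem of HIS, the construction is uniform over all counts (Theorem 2).

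Second, we prove that the resulting Gibbs sampler mixes in $O(\log^2 n)$ sweeps under a small constant fraction of adversarial counts, for well-spread designs, bounded signals, weak priors and a computable start (Theorem 4). The bound involves neither the dimension nor the sizes of the outliers. To the best of our knowledge, it is the first such guarantee for a model with posterior robustness. The proof uses an entropy inequality for normal augmentations with random precision (Theorem 3).

Section 2 gives the distribution theory. Section 3 presents the model, the algorithm and its convergence properties. Section 4 gives further examples, and Section 5 concludes. Proofs are in the Supplementary Material.

**Notation:** ${\rm Ga}$, ${\rm Po}$ and ${\rm PG}$ denote the gamma (shape, rate), Poisson and Pólya-gamma distributions. We write $\mathrm i=\sqrt{-1}$, $\mathbb S(r)=\{w\in\mathbb C:|{\rm Im}\,w|<r\}$ and $\|u\|_n^2=n^{-1}\sum_iu_i^2$. The Euclidean norm is $|\cdot|$, and $\nu_E$ is the law $\nu$ conditioned on the set $E$.

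## 2 Likelihoods with positive real part in a strip

Let $f:\mathbb R\to(0,\infty)$ be the likelihood of one observation as a function of its linear predictor $z$. A *normal augmentation* of $f$ is a representation
$$
f(z)=\int e^{\xi z-\omega z^2/2}\,\mu(d\xi,d\omega)
$$
with a positive measure $\mu$ on $\mathbb R\times[0,\infty)$. Let $E_z$ denote expectation under the normalized integrand, and let $S=\xi-\omega z$ be the complete-data score. Then
$$
E_z\exp(tS-\omega t^2/2)=f(z+t)/f(z),\qquad t\in\mathbb R.\tag{1}
$$
Restricting $\mu$ to a bounded set of positive measure shows that $f(z)\ge ce^{-Cz^2}$. Hence the Poisson likelihood $\exp(yz-e^z)/y!$ has no normal augmentation.

Let $\mathcal F(L)$ be the class of positive functions on $\mathbb R$ that extend holomorphically to $\mathbb S(\pi/(2L))$ with positive real part.

**Theorem 1.** *(a) If $f\in\mathcal F(L)$ and $\tau=\pi/(4L)$, then*
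$$
f(z)=\frac{2L}{\pi}\int_{\mathbb R}{\rm Re}f(m+\mathrm i\tau)\,{\rm sech}\{2L(z-m)\}\,dm.\tag{2}
$$
*(b) For $f:\mathbb R\to(0,\infty)$, each of the following statements implies the others, with $L$ multiplied by a universal constant.*

- *(i) $f\in\mathcal F(L)$.*
- *(ii) $f(z)=\int{\rm sech}\{2L(z-m)\}\,\mu_0(dm)$ for a positive measure $\mu_0$.*
- *(iii) $f$ has a normal augmentation with $\sup_zE_z\exp(|S|/L+\omega/L^2)\le2$.*
- *(iv) The score $(\log f)'$ extends holomorphically to $\mathbb S(1/L)$, with modulus at most $L$.*

We call (iv) *bounded analytic influence*. Recall that ${\rm sech}(\psi/2)=E\exp(-\omega_0\psi^2/2)$ for $\omega_0\sim{\rm PG}(1,0)$, and that the corresponding tilted law is ${\rm PG}(1,\psi)$ (Polson et al., 2013). Thus (2) is a normal augmentation with pseudo-observation $m$ and precision $\omega=16L^2\omega_0$.

Formula (2) is the classical Poisson integral for a strip (Widder, 1961). What is new here is its use as an augmentation, together with the converse. Whenever any augmentation satisfying (iii) exists, one based on a single Pólya-gamma variable of shape one exists with a comparable constant.

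## 3 Robust Bayesian modeling of counts with exact augmentation

### 3.1 Settings and models

We consider
$$
y_i\sim{\rm Po}(\eta_ie^{z_i}),\qquad z_i=x_i^\top\beta,\qquad \eta_i\sim(1-s){\rm Ga}(\alpha,\alpha)+s\,{\rm RSB}(a,b),\tag{3}
$$
with fixed $0<a\le1$, $b>0$, $0<s<1$ and $1\le\alpha\le\infty$. Here ${\rm Ga}(\infty,\infty)$ is the point mass at one. HIS use $\alpha=\infty$ for computation and a finite $\alpha$ for their posterior robustness theorem.

The prior is $\beta\sim N(0,Q_0^{-1})$ on $\mathbb R^p$, so normal random effects can be included in $\beta$. We write $X$ for the design matrix, $f_y(z)$ for the marginal probability of the count $y$, and $\Pi$ for the posterior of $\beta$ and its density.

Under the RSB distribution, $\log\eta$ has density
$$
h(t)=\frac{q'(t)\,q(t)^{a-1}}{B(a,b)\{1+q(t)\}^{a+b}},\qquad q(t)=\log(1+e^t).
$$
For finite $\alpha$, let $h_\alpha$ be the density of $\log\eta$ under ${\rm Ga}(\alpha,\alpha)$. With $k=(1-s)h_\alpha+sh$ and $P_y(v)=\exp(yv-e^v)/y!$, we have
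$$
f_y(z)=\int P_y(v)k(v-z)\,dv.\tag{4}
$$

**Theorem 2.** *We have $h\in\mathcal F(1+b)$. Moreover, the following hold for a constant $C_0\ge1$ depending only on $(a,b)$.*

*(a) If $\alpha<\infty$, then $k$ and every $f_y$ belong to $\mathcal F(L)$, where $L=C_0\sqrt\alpha\log(e\alpha/s)$.*

*(b) If $\alpha=\infty$, then $f_y\in\mathcal F(L_y)$, where $L_y=C_0\sqrt{1+y}\,\log\{e(1+y)/s\}$.*

By (b), contamination of any size makes the Poisson likelihood exactly conjugate, at a cost in precision that is only polylogarithmic in $1/s$. For finite $\alpha$, an exact augmentation also follows from the negative binomial identity and the exponential mixture representation of HIS, but its Pólya-gamma shape grows with $y$. The point of (a) is that $L$ does not depend on $y$.

### 3.2 Posterior computation

**Algorithm 1** (Sampling of $(m,\omega)$ given $z$, for $f\in\mathcal F(L)$).

- (Sampling of $m$) Draw $\vartheta$ from the density $e^{-|\vartheta|}/2$ and put $m=z+\vartheta/L$. Accept with probability
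$$
\frac{{\rm Re}f(m+\mathrm i\tau)}{(1+\sqrt2)f(z)}\cdot\frac{e^{|\vartheta|}}{2\cosh(2\vartheta)},
$$
and otherwise repeat.
- (Sampling of $\omega$) Draw $\omega_0\sim{\rm PG}(1,4L(z-m))$ and put $\omega=16L^2\omega_0$.

The acceptance rate equals $\pi/\{8(1+\sqrt2)\}\approx0.16$ for every $f$ and $z$. For model (3) with finite $\alpha$, one more latent variable removes the need to evaluate the integral (4).

**Algorithm 2** (One sweep for model (3), with $\alpha<\infty$ and $L$ as in Theorem 2).

- (Sampling of $v_i$) Draw $v_i$ from the density proportional to $P_{y_i}(v)k(v-z_i)$.
- (Sampling of $m_i$ and $\omega_i$) Apply Algorithm 1 to $z\mapsto k(v_i-z)$ at $z_i$.
- (Sampling of $\beta$) With $\Omega={\rm diag}(\omega_i)$ and $Q=Q_0+X^\top\Omega X$, draw $\beta\sim N(Q^{-1}X^\top\Omega m,Q^{-1})$.

This is an exact two-block Gibbs sampler for $\Pi$. The first step has bounded expected cost, uniformly in $(y_i,z_i)$; see Section S6. For $p\le n$, a sweep therefore takes $O(np^2)$ expected operations, counting elementary functions and standard random variates at unit cost.

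### 3.3 Theoretical convergence properties

We first explain why a new sampler is needed. The scheme of HIS updates $\beta$ while holding the errors $\eta_i$ fixed.

**Proposition 1.** *Fix $1\le\alpha\le\infty$, the design, the prior, and all counts except $y_j\ge2$, where $x_j\ne0$. Consider a sampler that alternates an update of the latent variables given $\beta$ with an update of $\beta$ that leaves $\eta_j$ unchanged, both preserving the joint posterior. In stationarity,*
$$
1-{\rm Corr}\big(z_j^{(0)},z_j^{(T)}\big)\le CT^2(\log y_j)^{2+2b}/y_j,
$$
*where $C$ does not depend on $y_j$ or $T$.*

Such a sampler freezes in the very limit used to define posterior robustness.

To analyze Algorithm 2, consider any positive $C^2$ density $\Pi$ and any latent variable $U$ such that $\beta$ given $U$ is normal with precision $Q(U)\succ0$. Let $\mathsf K$ be the kernel that draws $U$ given $\beta$ and then $\beta$ given $U$. We say that a law $\mu$ satisfies the log-Sobolev inequality ${\rm LSI}(\rho)$ if
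$$
2\rho\,{\rm KL}(\nu\|\mu)\le I(\nu\|\mu):=E_\nu|\nabla\log(d\nu/d\mu)|^2
$$
for all $\nu$ with a smooth positive density relative to $\mu$.

**Theorem 3.** *Let $A,M,\rho>0$ and $0<\zeta\le1/2$. Let $\nu_0$ be concentrated on a set $\mathcal B$, with $D_0={\rm KL}(\nu_0\|\Pi)<\infty$. Put*
$$
\kappa=1+(A+M)/\rho,\qquad T=\big\lceil3\kappa\log\{(1+D_0)/\zeta^2\}\big\rceil.
$$
*Suppose that, for some $\delta\le\{\zeta^2/(100T)\}^2$:*

- *(H1) $\nabla^2\log\Pi\preceq MI_p$ everywhere;*
- *(H2) $\Pr(Q\preceq AI_p\mid\beta)\ge1-\delta$ for every $\beta$;*
- *(H3) $\Pi_{\mathcal B}$ satisfies ${\rm LSI}(\rho)$;*
- *(H4) $\Pi(\mathcal B^c)\le\delta$ and $\nu_0\mathsf K^t(\mathcal B^c)\le\delta$ for every $t$.*

*Then $\|\nu_0\mathsf K^t-\Pi\|_{\rm TV}\le\zeta$ for all $t\ge T$.*

Entropy contraction is known for the proximal sampler under a log-Sobolev inequality (Chen et al., 2022) and for the probit sampler (Ascolani and Zanella, 2025). In both, the normal step has a fixed precision. Theorem 3 allows a random precision and needs the inequality only on $\mathcal B$.

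**Corollary 1.** *Let $\alpha<\infty$, and start Algorithm 2 from the prior. There is a constant $C$, depending only on $X$, $Q_0$ and $L$, such that for every vector of counts and every $\zeta\in(0,1/2]$, the total variation error after $C\log^2(2/\zeta)$ or more sweeps is at most $\zeta$.*

Thus the new sampler cannot be frozen by outliers. The constant in Corollary 1 may be exponentially large in $n$. To control this dependence, we assume the following for some $R\ge1$.

- (A1) $X$ has rank $p$, and for every $u$ in its column space and every index set $J$,
$$
\sum_{i\in J}u_i^2\le R\sqrt{(|J|+p)/n}\,\sum_{i=1}^nu_i^2.
$$
- (A2) The uncorrupted counts $y_i^*$ are independent and follow (3) with a coefficient $\beta^*$ satisfying $\|X\beta^*\|_n\le R$.

Condition (A1) is a spreadness condition of the kind used by d'Orsi, Novikov and Steurer (2021). It holds with high probability for independent isotropic sub-Gaussian rows, with or without an intercept, when $n\ge Cp$. Indeed, the singular values of $N$ such rows lie within $C\sqrt p+t$ of $\sqrt N$ with probability at least $1-2e^{-ct^2}$ (Vershynin, 2012, Theorem 5.39). A union bound over $J$ then gives (A1).

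For the initial distribution, put $F(z)=1-f_0(z)$ and let $\tilde\beta$ minimize
$$
\Psi(\beta)=\sum_{i=1}^n\Big\{\int_0^{x_i^\top\beta}F(z)\,dz-1(y_i\ge1)\,x_i^\top\beta\Big\}.
$$
This is the convex matching loss (Auer, Herbster and Warmuth, 1995) for the indicators of non-zero counts. Let $\nu_0$ be uniform on $\{\beta:|X(\beta-\tilde\beta)|^2\le p\}$.

**Theorem 4.** *Let $\alpha<\infty$ and $s\le1/2$, and assume (A1) and (A2). There are constants $c,C>0$, depending only on $(a,b,\alpha,R)$, with the following property. Put $\varepsilon=c\{\log(e/s)\}^{-C}$, and suppose that $p\le\varepsilon n$ and $Q_0\preceq\varepsilon X^\top X$.*

*With probability at least $1-Ce^{-\varepsilon n}$, the following holds simultaneously for all count vectors $y$ that differ from $y^*$ in at most $\varepsilon n$ positions. The minimizer $\tilde\beta$ exists, and for every $\zeta\in[e^{-\varepsilon n},1/2]$, Algorithm 2 satisfies*
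$$
\|\nu_0\mathsf K^t-\Pi\|_{\rm TV}\le\zeta\qquad\text{for all }t\ge C\log^2(e/s)\,\log^2(n/\zeta).
$$

The adversary may inspect the whole sample and insert zeros, moderate counts or arbitrarily large counts. The target $\Pi$ is the exact posterior given the corrupted data.

**Remark 1.** The uncorrupted data need not contain RSB errors. Suppose that they are negative binomial, that is, generated from (3) with the RSB component removed. They can be coupled with a sample from (3) so that the number of disagreements is at most a ${\rm Binomial}(n,s)$ variable. For all sufficiently small $s$ we have $s\le\varepsilon/8$. By the Chernoff bound, Theorem 4 then holds for up to $\varepsilon n/2$ corruptions, with additional failure probability at most $e^{-\varepsilon n/6}$.

## 4 Illustrations

### 4.1 Smoothing and spatial models

Given $(m_i,\omega_i)$, the counts enter the posterior as observations $m_i\sim N(z_i,1/\omega_i)$. The horseshoe trend filter and the predictive process model of HIS therefore have exact normal updates for their latent fields. For finite $\alpha$ and fixed hyperparameters, the spatial model is also covered by Corollary 1.

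### 4.2 Other robust likelihoods

If $f\in\mathcal F(L)$ and $0<\gamma\le1$, then $f^\gamma\in\mathcal F(L)$, so fractional posteriors have exact augmentations. For normal regression with known scale, the density power divergence gives the pseudo-likelihood $\exp\{c_1e^{-c_2(y-z)^2}\}$ with $c_1,c_2>0$. It satisfies condition (iv) uniformly in $y$.

The complementary log-log model has no normal augmentation, for the same reason as the Poisson model. If labels are flipped with probability $s\in(0,1/2)$, its two likelihoods are $s+(1-2s)e^{-e^z}$ and $1-s-(1-2s)e^{-e^z}$. The first belongs to $\mathcal F(C\log(e/s))$ by Lemma S1. The second belongs to $\mathcal F(1)$, since $|e^{-e^w}|\le1$ on $\mathbb S(\pi/2)$.

## 5 Concluding remarks

Bounded analytic influence is equivalent to the existence of a well-behaved normal augmentation, and a Pólya-gamma augmentation then always suffices. For RSB count regression, this gives an exact sampler whose speed is protected against outliers.

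The mixing results require a finite $\alpha$ and a fixed $s$, as does the robustness theorem of HIS. For the point-mass model we prove exact conjugacy only. The constants in Theorem 4 are conservative, corrupted covariates are not considered, and no numerical comparison is reported.

## References

Ascolani, F. and Zanella, G. (2025). Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. arXiv:2505.14343.

Auer, P., Herbster, M. and Warmuth, M. K. (1995). Exponentially many local minima for single neurons. *NIPS* 8.

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Bardet, J.-B., Gozlan, N., Malrieu, F. and Zitt, P.-A. (2018). Functional inequalities for Gaussian convolutions of compactly supported measures. *Bernoulli* 24.

Belloni, A. and Chernozhukov, V. (2009). On the computational complexity of MCMC-based estimators in large samples. *Ann. Statist.* 37.

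Bhatia, K., Ma, Y.-A., Dragan, A. D., Bartlett, P. L. and Jordan, M. I. (2019). Bayesian robustness: a nonasymptotic viewpoint. arXiv:1907.11826.

Chen, Y., Chewi, S., Salim, A. and Wibisono, A. (2022). Improved analysis for a proximal algorithm for sampling. *COLT*.

D'Angelo, L. and Canale, A. (2023). Efficient posterior sampling for Bayesian Poisson regression. *J. Comput. Graph. Statist.* 32.

de la Cruz, R. and Humeniy, N. (2026). Geometric ergodicity of the Gibbs sampler for linear mixed models with heavy-tailed errors and random effects. arXiv:2612.02663.

d'Orsi, T., Novikov, G. and Steurer, D. (2021). Consistent regression when oblivious outliers overwhelm. *ICML*.

Frühwirth-Schnatter, S. and Wagner, H. (2006). Auxiliary mixture sampling for parameter-driven models of time series of counts with applications to state space modelling. *Biometrika* 93.

Galy-Fajou, T., Wenzel, F. and Opper, M. (2020). Automated augmented conjugate inference for non-conjugate Gaussian process models. *AISTATS*.

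Hamura, Y., Irie, K. and Sugasawa, S. (2021). Robust Bayesian modeling of counts with zero inflation and outliers: theoretical robustness and efficient computation. arXiv:2106.10503.

Johndrow, J. E., Smith, A., Pillai, N. and Dunson, D. B. (2019). MCMC for imbalanced categorical data. *J. Amer. Statist. Assoc.* 114.

Lee, H. and Zhang, K. (2024). Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv:2412.07999.

Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *Ann. Statist.* 46.

Nickl, R. and Wang, S. (2024). On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms. *J. Eur. Math. Soc.* 26.

Papaspiliopoulos, O. and Roberts, G. (2008). Stability of the Gibbs sampler for Bayesian hierarchical models. *Ann. Statist.* 36.

Pia, I. and Vanhatalo, J. (2026). On asymptotic outlier rejection in Bayesian mixed Poisson regression models under extreme target and covariate values. arXiv:2606.00231.

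Polson, N. G., Scott, J. G. and Windle, J. (2013). Bayesian inference for logistic models using Pólya-gamma latent variables. *J. Amer. Statist. Assoc.* 108.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*. Cambridge University Press.

Widder, D. V. (1961). Functions harmonic in a strip. *Proc. Amer. Math. Soc.* 12.

---

# Supplementary Material

## S1 Proofs and derivations for Section 2

Let $f\in\mathcal F(L)$. The map $w\mapsto e^{Lw}$ sends $\mathbb S(2\tau)$ conformally onto the right half-plane. The Schwarz–Pick lemma therefore gives
$$
|f'(w)|/{\rm Re}f(w)\le L/\cos(L\,{\rm Im}\,w).\tag{S1}
$$
In particular, $|(\log f)'|\le L$ on $\mathbb R$. Since $\int_0^\tau L\sec(Lu)du=\log(1+\sqrt2)$, integration along vertical segments yields
$$
\frac{f(x)}{1+\sqrt2}\le{\rm Re}f(x+\mathrm iu)\le|f(x+\mathrm iu)|\le(1+\sqrt2)f(x),\qquad|u|\le\tau.\tag{S2}
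$$
The same bounds, with another constant, hold on every closed substrip of $\mathbb S(2\tau)$. By (S1) and Cauchy's estimates, we also have
$$
|(\log f)^{(j)}|\le CL^j\quad\text{on }\mathbb R,\qquad j=1,2,3.\tag{S3}
$$

### Proof of Theorem 1

(a) Integrate $f(w)/\sinh\{2L(w-z)\}$ around a long rectangle with horizontal sides ${\rm Im}\,w=\pm\tau$. The vertical sides vanish in the limit because $|f(w)|\le Ce^{L|{\rm Re}\,w|}$. The only pole is at $z$, with residue $f(z)/(2L)$. On the horizontal sides, the denominator equals $\pm\mathrm i\cosh\{2L(m-z)\}$. Using $f(\bar w)=\overline{f(w)}$, we obtain
$$
2\mathrm i\int{\rm Re}f(m+\mathrm i\tau)\,{\rm sech}\{2L(m-z)\}\,dm=\frac{\pi\mathrm i}{L}f(z).
$$
This proves (2), and also that (i) implies (ii).

(ii) implies (iii). Use the Pólya-gamma augmentation of the kernel. The law ${\rm PG}(1,\psi)$ is a decreasing tilt of ${\rm PG}(1,0)$, whose moment generating function is $1/\cos\sqrt{t/2}$ for $0\le t<\pi^2/2$. Hence
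$$
E_z\exp\{\omega/(8L^2)\}\le1/\cos1<2.\tag{S4}
$$
By (ii), $\log f$ is $2L$-Lipschitz. For $t=\pm1/(4L)$, identity (1) and the Cauchy–Schwarz inequality give
$$
E_ze^{tS}\le\{f(z+2t)/f(z)\}^{1/2}\big(E_ze^{2\omega t^2}\big)^{1/2}\le\sqrt{2e}.
$$
Thus $E_ze^{|S|/(4L)}<5$. Combining this with (S4) gives $E_z\exp\{|S|/(8L)+\omega/(16L^2)\}<4$. By Jensen's inequality, (iii) holds with $16L$.

(iii) implies (iv). The function $g(w)=E_z\exp(wS-\omega w^2/2)$ is holomorphic on $|w|<1/L$, with $|g|\le2$ and $g(0)=1$. Schwarz's lemma gives $|g(w)-1|\le3L|w|$. On $|w|<1/(6L)$ we therefore have $|g|\ge1/2$ and, by Cauchy's estimate, $|g'|\le3L$. By (1), $g'/g$ extends the score near $z$. These extensions agree on overlaps by the identity theorem, so (iv) holds with $6L$.

(iv) implies (i). Integrating the score extends $\log f$ to $\mathbb S(1/L)$ with $|{\rm Im}\log f|<1<\pi/2$. Hence $f\in\mathcal F(\pi L/2)$. ∎

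### Validity of Algorithm 1

By (S2), ${\rm Re}f(m+\mathrm i\tau)\le(1+\sqrt2)e^{|\vartheta|}f(z)$, so the acceptance probability is at most one. Its product with the proposal density $(L/2)e^{-|\vartheta|}$ is proportional to the integrand in (2). By (2), this product integrates to $\pi/\{8(1+\sqrt2)\}$.

## S2 Proof of Theorem 2

**Lemma S1.** *Let $g\in\mathcal F(B)$ with $g(0)\ge\varsigma\in(0,1]$, and put $\ell=\log(e/\varsigma)$. For $\alpha\ge1$, let $G_\alpha(t)=\exp\{-\alpha(e^t-1-t)\}$. Then $G_\alpha+g\in\mathcal F(C\sqrt\alpha\,\ell)$ and $\exp(-e^t)+g(t)\in\mathcal F(C\ell)$, where $C$ depends only on $B$.*

*Proof.* Let $t\in\mathbb R$ and $|u|\le1/(C_1\sqrt\alpha\,\ell)$, with $C_1$ large in terms of $B$. By (S1) and (S2),
$$
{\rm Re}\,g(t+\mathrm iu)\ge\varsigma e^{-B|t|}/3.\tag{S5}
$$
It suffices to consider points at which ${\rm Re}\,G_\alpha(t+\mathrm iu)<0$. At such a point, $\alpha|u-e^t\sin u|>\pi/2$. Since $\alpha|u-\sin u|\le1/6$, it follows that
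$$
\alpha|u|\,|e^t-1|\ge1.\tag{S6}
$$
Put $\phi=e^t-1-t$ and $D=\alpha\phi$. Both $|t|$ and $|e^t-1|$ are at most $\phi+\sqrt{2\phi}$. Hence (S6) gives $C_1\ell\le D+\sqrt{2D}$, and so $D\ge C_1\ell/3$.

If $t\ge0$, then $t\le\sqrt{2D}$. If $t<0$, then (S6) forces $\alpha\ge C_1$, so $|t|\le D/C_1+\sqrt{2D}$. In both cases $B|t|\le D/4$. Using $e^t\le2\phi+2$, we also have
$$
\log|G_\alpha(t+\mathrm iu)|=-D+\alpha e^t(1-\cos u)\le-D+(D+\alpha)u^2\le1-D/2.
$$
Thus $|G_\alpha(t+\mathrm iu)|\le e^{1-D/4}e^{-B|t|}$, which is smaller than the right side of (S5).

For the second claim, let $|u|\le1/(C_1\ell)$. If $\exp(-e^{t+\mathrm iu})$ has negative real part, then $e^t\ge1/|u|\ge C_1\ell$. Its modulus is at most $\exp(-e^t/2)$, and $Bt\le e^t/4$. The same comparison applies. ∎

*Proof of Theorem 2.* Let $0\le u={\rm Im}\,w<\pi$. For $x\in[0,1]$, the number $e^w/(1+xe^w)$ has argument in $[0,u]$. By convexity of this sector, the same is true of $q'(w)$, of $q(w)=\int_0^1e^w(1+xe^w)^{-1}dx$, and of $1+q(w)$. None of these vanishes. Therefore $\arg h(w)\in[-(1+b)u,u]$, and reflection gives $h\in\mathcal F(1+b)$.

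(a) We have $h_\alpha=h_\alpha(0)G_\alpha$, where $h_\alpha(0)\le\sqrt\alpha$ by Stirling's bound. Lemma S1 with $g=sh/\{(1-s)h_\alpha(0)\}$ shows that $k\in\mathcal F(L)$. By the bounds following (S1), the integral (4) converges locally uniformly in the strip. Hence $f_y$ is holomorphic there and has positive real part.

(b) Here $f_y=(1-s)P_y+sf_y^\circ$, where $f_y^\circ(z)=\int P_y(v)h(v-z)dv$ belongs to $\mathcal F(1+b)$ by the same argument. For $y\ge1$ and $\Gamma_y\sim{\rm Ga}(y,1)$,
$$
P_y(\log y+t)=P_y(\log y)G_y(t),\qquad f_y^\circ(\log y)=y^{-1}Eh\{\log(\Gamma_y/y)\}\ge c/y.
$$
Since $P_y\le1$, Lemma S1 applies after a shift, with $\varsigma=cs/y$. The case $y=0$ is the second claim of the lemma. ∎

## S3 Proofs of Theorem 3 and Corollary 1

Let $\Pi_U$ be the stationary law of $U$.

**Lemma S2.** *Assume (H1). Let $\lambda$ be a law of $U$ concentrated on $\{Q\preceq AI_p\}$, and let $\nu$ be the law of $\beta$ after the normal step. Then*
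$$
{\rm KL}(\lambda\|\Pi_U)\ge{\rm KL}(\nu\|\Pi)+\frac{I(\nu\|\Pi)}{2(A+M)}.
$$

*Proof.* Let $N_U(\beta)$ be the conditional normal density. Let $\lambda^\beta$ and $\Pi^\beta$ be the laws of $U$ given $\beta$ when $U\sim\lambda$ and $U\sim\Pi_U$, respectively. The chain rule gives
$$
{\rm KL}(\lambda\|\Pi_U)={\rm KL}(\nu\|\Pi)+\int{\rm KL}(\lambda^\beta\|\Pi^\beta)\,\nu(d\beta).
$$
For $d\in\mathbb R^p$, put
$$
\chi(U)=\log\frac{N_U(\beta+d)}{N_U(\beta)}=d^\top\nabla\log N_U(\beta)-\tfrac12d^\top Qd.
$$
Then $E_{\Pi^\beta}e^\chi=\Pi(\beta+d)/\Pi(\beta)$. On $\{Q\preceq AI_p\}$, each derivative of $N_U$ is uniformly bounded. Hence $\nu$ is smooth, and $E_{\lambda^\beta}\nabla\log N_U(\beta)=\nabla\log\nu(\beta)$.

The Donsker–Varadhan inequality and (H1) now yield
$$
{\rm KL}(\lambda^\beta\|\Pi^\beta)\ge E_{\lambda^\beta}\chi-\log E_{\Pi^\beta}e^\chi\ge d^\top\nabla\log\frac{\nu}{\Pi}(\beta)-\frac{A+M}2|d|^2.
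$$
Maximize over $d$ and integrate. ∎

*Proof of Theorem 3.* Put $H=3\sqrt\delta$. For laws $\nu,\mu$ and a set $E$ with $\nu(E^c)\le2\delta$,
$$
(1-2\delta){\rm KL}(\nu_E\|\mu)\le{\rm KL}(\nu\|\mu)+H.\tag{S7}
$$
Indeed, ${\rm KL}(\nu\|\mu)$ is the weighted average of the divergences of $\nu_E$ and $\nu_{E^c}$, minus a binary entropy that is at most $H$.

Let $\mathcal G_t$ be the event that $Q\preceq AI_p$ and $\beta\in\mathcal B$ in each of the first $t$ sweeps. By (H2) and (H4), $\Pr(\mathcal G_T^c)\le2T\delta\le1/2$. Let $\mu_t$ be the law of $\beta^{(t)}$ given $\mathcal G_t$, and put $D_t={\rm KL}(\mu_t\|\Pi)$.

For $t<T$, draw $U$ starting from $\mu_t$ and condition on $Q\preceq AI_p$. Call the resulting law $\lambda$, and let $\nu$ be as in Lemma S2. Then $\nu(\mathcal B^c)\le2\delta$ and $\mu_{t+1}=\nu_{\mathcal B}$. Data processing and (S7) give
$$
(1-2\delta){\rm KL}(\lambda\|\Pi_U)\le D_t+H,\qquad{\rm KL}(\nu\|\Pi)\ge(1-2\delta)D_{t+1}-H.
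$$
By (H3),
$$
\frac{I(\nu\|\Pi)}{2(A+M)}\ge\frac{1-2\delta}{\kappa}{\rm KL}(\mu_{t+1}\|\Pi_{\mathcal B})\ge\frac{1-2\delta}{\kappa}(D_{t+1}-H),
$$
where we used $-\log\Pi(\mathcal B)\le H$. Substituting into Lemma S2 and using $\delta\le1/(16\kappa)$, we obtain
$$
D_{t+1}\le\frac{D_t+3H}{(1-2\delta)^2(1+1/\kappa)}\le\frac{D_t+3H}{1+1/(2\kappa)}.
$$
Thus $D_T\le e^{-T/(3\kappa)}D_0+6\kappa H\le1.18\zeta^2$. By Pinsker's inequality, the total variation error at time $T$ is at most $\sqrt{0.59}\,\zeta+2T\delta\le\zeta$. It cannot increase afterwards. ∎

We use two standard criteria (Bakry, Gentil and Ledoux, 2014).

- (Bakry–Émery) A density $e^{-V}$ on a convex set with $\nabla^2V\succeq\rho I_p$ satisfies ${\rm LSI}(\rho)$.
- (Holley–Stroock) Adding a function of oscillation at most $B$ to $V$ turns ${\rm LSI}(\rho)$ into ${\rm LSI}(\rho e^{-B})$.

*Proof of Corollary 1.* Change coordinates so that $Q_0=I_p$. For every vector of counts, the log-likelihood $\Lambda$ is $K$-Lipschitz, with $K=L\sqrt n\|X\|$.

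We use Miclo's smoothing argument (see Bardet et al., 2018). The convolution of $\Lambda$ with $N(0,4K^2I_p)$ has Hessian norm at most $1/2$ and differs from $\Lambda$ by at most $2K^2\sqrt p$. Hence (H3) holds with $\mathcal B=\mathbb R^p$ and $\rho=\frac12\exp(-4K^2\sqrt p)$.

Gaussian concentration under the prior gives $D_0=\log Ee^\Lambda-E\Lambda\le K^2/2$. By (S3) and (S4), we may take
$$
M=1+CL^2\|X\|^2,\qquad A=1+8L^2\|X\|^2\log(2n/\delta).
$$
Apply Theorem 3 with $\delta=c\zeta^{10}$, where $c$ is sufficiently small in terms of $(X,L)$. ∎

## S4 Proof of Theorem 4

The algorithm and the assumptions are invariant under linear changes of $\beta$, so we take $X^\top X=nI_p$. Then $\|X\beta\|_n=|\beta|$. Write $z^*=X\beta^*$ and $\ell_y=\log f_y$, and let
$$
\Lambda(\beta)=\sum_i\{\ell_{y_i}(z_i)-\ell_{y_i}(z_i^*)\}.
$$
This function is $Ln$-Lipschitz. A *direction* is a vector $u=X\Delta$ with $|\Delta|=1$.

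Constants depend only on $(a,b,\alpha,R)$, and $\log(e/s)\le L\le C\log(e/s)$. The symbol $\varepsilon'$ denotes a quantity bounded by $CL^C\varepsilon^c$, with constants that do not depend on the choice of $\varepsilon$. Only finitely many such quantities occur. We choose $\varepsilon$ last, in the form stated in the theorem, so that each is smaller than the required multiple of a negative power of $L$. Note that $n\ge1/\varepsilon$.

The proof uses a bounded number of events. Each depends only on $y^*$ and has probability at least $1-Ce^{-\varepsilon n}$.

### Preliminary bounds

We have $F'=f_1$. Since $s\le1/2$, the gamma component gives $f_y(z)\ge c$ on every fixed bounded set of $(y,z)$.

We also need the following bounds, versions of which appear in the robustness proof of HIS:
$$
f_1(z)\le C(1+|z|)^{-1-b},\qquad f_y(z)/f_y(0)\le Cs^{-1}(1+|z|)^{1+b}\quad(y\ge0).\tag{S8}
$$
To prove them, put $\bar w(t)=(1+|t|)^{-1-b}$. Then $k\le C\bar w$ on $\mathbb R$, and $k\ge cs\bar w$ on $[0,\infty)$. The first bound follows from (4) and $\bar w(v-z)\le\bar w(z)/\bar w(v)$.

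For the second, use $\bar w(v-z)\le\bar w(v)/\bar w(z)$. The ratio $\int_{-\infty}^0P_y\bar w/\int_0^\infty P_y\bar w$ is finite and decreasing in $y$. Hence $\int P_y\bar w\le C\int_0^\infty P_y\bar w\le Cf_y(0)/s$, as required.

Next, for any direction, the indices with $|u_i|\ge1/2$ contribute at least $3n/4$ to $\sum u_i^2$. By (A1), there are at least $n/(2R^2)$ of them. At most $n/(4R^2)$ indices have $|z_i^*|>2R^2$. Hence
$$
\#\{i:|u_i|\ge1/2,\ |z_i^*|\le2R^2\}\ge n/(4R^2).\tag{S9}
$$

**Lemma S3.** *Let $V_i$ be independent and centered, with $|V_i|\le1$. With probability at least $1-4e^{-\varepsilon n}$, every direction satisfies $|\sum V_iu_i|\le C\varepsilon^{1/2}n$ and $|\sum V_iu_i^2|\le C\varepsilon^{1/4}n$.*

*Proof.* Fix $u$. At most $\varepsilon^{1/2}n$ indices have $|u_i|>\varepsilon^{-1/4}$. By (A1), they contribute at most $2R\varepsilon^{1/4}n$ to $\sum u_i^2$. Over the other indices, $\sum u_i^4\le\varepsilon^{-1/2}n$.

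By Hoeffding's inequality, the quadratic sum over these other indices exceeds $3\varepsilon^{1/4}n$ in absolute value with probability at most $2e^{-9\varepsilon n/2}$. The same bound holds for the event $|\sum V_iu_i|>3\varepsilon^{1/2}n$. Take a union bound over a $1/4$-net of the unit sphere with at most $9^p$ points. Passing from the net to the sphere costs a factor of at most two. ∎

### Step 1: Log-concavity near $\beta^*$

Local convexity of robust losses is a familiar phenomenon (e.g., Mei, Bai and Montanari, 2018). We need it uniformly over corruptions.

By (S3), the identity $\sum_yf_y(z)=1$ can be differentiated twice term by term. Therefore
$$
-E\ell''_{y_i^*}(z_i^*)=E\{\ell'_{y_i^*}(z_i^*)^2\}\ge f_0'(z_i^*)^2/f_0(z_i^*)\ge f_1(z_i^*)^2.
$$
By (S9) and Lemma S3, $-\sum\ell''_{y_i^*}(z_i^*)u_i^2\ge(c-\varepsilon')n$ for every direction.

Let $\mathcal B=\{|\beta-\beta^*|\le r\}$. For $\beta\in\mathcal B$, at most $(r+\varepsilon)n$ indices are corrupted or have $|z_i-z_i^*|>\sqrt r$. Apply (A1) and the bound on $\ell''$ to these indices, and the bound on $\ell'''$ to the others. This gives
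$$
-\sum_i\ell''_{y_i}(z_i)u_i^2\ge n\big(c-\varepsilon'-CL^3\sqrt r-CL^2\sqrt{r+2\varepsilon}\big).
$$
Fix $r=c_1L^{-6}\le1$ with $c_1$ small. The right side is then at least $cn/2$, so (H3) holds with $\rho=cn/2$.

### Step 2: Large values of $\beta$

Apply Lemma S3 to the centered indicators of $y_i^*=1$. By (S9), and by (A1) for the corrupted indices, every direction satisfies $\sum_{i:y_i=1}u_i^2\ge2c_2n$. The terms with $u_i^2\ge c_2$ contribute at least $c_2n$ to this sum. By (A1), for some $c_3>0$,
$$
\#\{i:y_i=1,\ |u_i|\ge c_3\}\ge c_3n.\tag{S10}
$$

The laws $f_\cdot(z)$ are tight, uniformly in $s$ and in bounded $z$. By (A2) and Hoeffding's inequality, there is therefore a constant $Y\ge1$ such that $\#\{i:y_i>Y\}\le c_3n/2$, corruptions included.

Let $|\beta|\ge1$ and $u=X\beta/|\beta|$. By (S8), the difference $\ell_{y_i}(z_i)-\ell_{y_i}(0)$ is at most:

- $C-(1+b)\log|\beta|$ for the indices in (S10);
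- $C$ for the other indices with $y_i\le Y$;
- $CL+(1+b)(\log|\beta|+|u_i|)$ when $y_i>Y$.

Since $\Lambda(0)\le LRn$ and $\sum|u_i|\le n$, summation gives $\Lambda(\beta)\le n\{CL-(c_3/2)\log|\beta|\}$. Thus, with $R_1=e^{C_1L}$ and $C_1$ large,
$$
\Lambda(\beta)\le-(c_3n/4)\log|\beta|\qquad\text{for }|\beta|\ge R_1.\tag{S11}
$$

### Step 3: Intermediate values of $\beta$

Fix $\beta\notin\mathcal B$ and a set $O$ of at most $\varepsilon n$ indices. Keeping only the term $y=0$ in the Hellinger distance shows that
$$
E\{f_{y_i^*}(z_i)/f_{y_i^*}(z_i^*)\}^{1/2}\le1-\{F(z_i)-F(z_i^*)\}^2/8.
$$
By (S9), at least $cn$ indices outside $O$ satisfy $|F(z_i)-F(z_i^*)|\ge cr$. Markov's inequality then gives, for some $c_4>0$,
$$
\Pr\Big[\sum_{i\notin O}\{\ell_{y_i^*}(z_i)-\ell_{y_i^*}(z_i^*)\}\ge-2c_4r^2n\Big]\le e^{-c_4r^2n}.
$$
Take a union bound over $O$ and over an $\varepsilon$-net contained in $\{|\beta|\le R_1\}\setminus\mathcal B$. The net has at most $(3R_1/\varepsilon)^p$ points, so there are at most $e^{\varepsilon'n}$ pairs.

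Now let $O$ be the corrupted set. By (S8), its contribution to $\Lambda(\beta)$ for $|\beta|\le R_1$ is at most
$$
\sum_{i\in O}\big\{CL+(1+b)(\log R_1+|z_i|/R_1)+L|z_i^*|\big\}\le CL\sqrt\varepsilon\,n.
$$
Moving from the net to an arbitrary point costs at most $Ln\varepsilon$. Hence $\Lambda\le-c_4r^2n$ on $\{|\beta|\le R_1\}\setminus\mathcal B$.

Let $\mathsf v_p$ be the volume of the unit ball. Combining the last bound with (S11), we obtain
$$
\int_{\mathcal B^c}e^{\Lambda}d\beta\le\mathsf v_p\Big(R_1^pe^{-c_4r^2n}+p\int_{R_1}^\infty t^{p-1-c_3n/4}dt\Big)\le\mathsf v_pe^{-2c_5r^2n}.\tag{S12}
$$

### Step 4: The initial distribution

Let $|\Delta|=1$, $u=X\Delta$ and $0<d\le1$. By (S9) and Lemma S3,
$$
\begin{aligned}
\Delta^\top\nabla\Psi(\beta^*+d\Delta)&=\sum_i\{F(z_i^*+du_i)-F(z_i^*)\}u_i+\sum_i\{F(z_i^*)-1(y_i\ge1)\}u_i\\
&\ge cdn-C\sqrt\varepsilon\,n.
\end{aligned}
$$
Here the corruptions change the second sum by at most $\sqrt\varepsilon\,n$. Since $\Psi$ is strictly convex, $\tilde\beta$ exists and $|\tilde\beta-\beta^*|\le C\sqrt\varepsilon$.

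The support of $\nu_0$ is a ball of radius $\sqrt{p/n}\le\sqrt\varepsilon$. It lies in $\mathcal B$ and has volume at least $\mathsf v_pe^{-\varepsilon'n}$. On this ball, $\Lambda(\beta)-\beta^\top Q_0\beta/2\ge-\varepsilon'n$. Therefore $\nu_0\le W\Pi$, where
$$
W=Ze^{\varepsilon'n}/\mathsf v_p,\qquad Z=\int\exp\{\Lambda(\beta)-\beta^\top Q_0\beta/2\}\,d\beta\le\mathsf v_p(e^{Ln}+1).
$$
In particular, $D_0\le\log W\le CLn$. Invariance gives $\nu_0\mathsf K^t\le W\Pi$ for every $t$, and (S12) gives
$$
W\,\Pi(\mathcal B^c)\le e^{-c_5r^2n}.\tag{S13}
$$

### Step 5: Conclusion

Take $\delta=(\zeta/n)^{10}$. Since $\zeta\ge e^{-\varepsilon n}$ and $n\ge1/\varepsilon$, we have $\log(1/\delta)\le\varepsilon'n$. As $W\ge1$, (S13) implies (H4).

By (S3) and (S4), conditions (H1) and (H2) hold with
$$
M=CL^2n,\qquad A=n\{1+8L^2\log(2n/\delta)\}.
$$
Together with Step 1, this gives $\kappa\le CL^2\log(n/\zeta)$ and $T\le CL^2\log^2(n/\zeta)$. Finally, $n\ge1/\varepsilon$ ensures that $100T\le(n/\zeta)^3$, and hence $\delta\le\{\zeta^2/(100T)\}^2$. Theorem 3 completes the proof. ∎

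## S5 Proof of Proposition 1

Write $y=y_j$ and $v=z_j+\log\eta_j$. Let $\Pi_{-j}$ be the posterior without observation $j$. It is bounded by a multiple of the normal prior, so $z_j$ has a bounded density under it.

Under $\Pi_{-j}$ and the prior of $\eta_j$, the density $g$ of $v$ is therefore bounded. The RSB component also gives $g(v)\ge c(1+v)^{-1-b}$ for $v\ge0$.

The posterior density of $v$ is $P_yg/Z_y$, where $cy^{-1}(\log y)^{-1-b}\le Z_y\le C/y$. Since $E\{\log(\Gamma_y/y)\}^2\le C/y$, we obtain
$$
E(v-\log y)^2\le C(\log y)^{1+b}/y.
$$
In an update of $\beta$, the increments of $z_j$ and $v$ are equal, and $v$ has its posterior law both before and after. The other update does not change $z_j$. Minkowski's inequality thus gives
$$
E\big(z_j^{(T)}-z_j^{(0)}\big)^2\le CT^2(\log y)^{1+b}/y.
$$
On the other hand,
$$
\Pi(d\beta)=f_y(z_j)\Pi_{-j}(d\beta)/Z_y\ge c(\log y)^{-1-b}\,1(|z_j|\le1)\,\Pi_{-j}(d\beta).
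$$
Hence ${\rm Var}(z_j)\ge c(\log y)^{-1-b}$. Dividing the mean squared increment by $2{\rm Var}(z_j)$ proves the claim. ∎

## S6 Details of the posterior computation algorithm

The first step of Algorithm 2 samples from the density proportional to
$$
(1-s)P_y(v)h_\alpha(v-z)+sP_y(v)h(v-z).
$$
The first term is a log-gamma density with a known negative binomial mass. For rejection sampling, it suffices to dominate $P_y(v)h(v-z)$ by an easily sampled function whose mass is known and at most $Cf_y^\circ(z)$.

Note that $h(t)$ is comparable to $e^{at}$ for $t\le0$ and to $(1+t)^{-1-b}$ for $t\ge0$. There are three cases.

- If $y\ge1$, use $h(t+x)\le Ch(t)(e^x+e^{-x/2})$ with $t=\log y-z$ and $x=v-\log y$. The envelope is a mixture of two log-gamma densities and has mass at most $Ch(t)/y$. Since $\log h$ is Lipschitz, $f_y^\circ(z)\ge ch(t)/y$.
- If $y=0$ and $z\le0$, use the envelope $h(v-z)$, which is sampled by transforming a beta variable. Its mass is one, and $f_0^\circ(z)\ge f_0^\circ(0)>0$.
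- If $y=0$ and $z>0$, use $h(t)\le Ce^{at}$. The envelope is log-gamma with mass $C\Gamma(a)e^{-az}$. Integration over $v<0$ shows that $f_0^\circ(z)\ge ce^{-az}$.

In every case, the expected number of proposals is bounded by a constant depending only on $(a,b)$.
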